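\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinfty}{\mathcal{K}_{\infty}}
\newcommand{\SR}{\mathcal{S}_{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}

\title[Restricted switching overcomes arbitrary drift]{Restricted switching overcomes arbitrary drift:\\ input-to-state practical stabilization with three or more bracket generating inputs}
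\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We design switched nonlinear systems that are stable under every switching signal obeying given restrictions, including cases where no subsystem can be made stable. The plant is \(\dot x=f(x,v)+G(x)u\), where \(G\) has at least three smooth, pointwise independent and bracket generating columns, \(f\) is any locally Lipschitz drift, and \(v\) is unknown. For any set of admissible switches and any positive, finite dwell time bounds, we show that smooth static feedback laws, one per subsystem, achieve global input-to-state practical stability, uniformly over all admissible signals. The gain and the positive offset can be prescribed freely. The offset can be zero if the laws may be unbounded near the origin, and an example shows that this price is unavoidable in general. Our main tool is a static feedback that holds the state almost still, for a prescribed time, against a drift of known size and unknown direction.
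\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
A \emph{switched system} consists of finitely many \emph{subsystems} and a \emph{switching signal} that decides which of them governs the state at each time \cite{Liberzon}. Often the signal is outside the designer's control. One knows only which switches may occur and how long each subsystem may stay active.

Kundu \cite{Kundu} asked when a switched nonlinear system is input/output-to-state stable (IOSS) under \emph{all} signals that obey such restrictions, and gave sufficient conditions on the cycles of a weighted graph. These conditions need a stable subsystem on every cycle, and signals that activate only unstable subsystems are left open in \cite{Kundu}. In this paper we study the design form of that question. Given a plant and the restrictions, can one assign a static feedback law to each subsystem so that every admissible signal stabilizes, even if no single law does?

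Earlier work falls into two groups. The first analyzes a given family of subsystems. IOSS under average dwell time is treated in \cite{MullerLiberzon}, and sufficient conditions for families of unstable subsystems appear in \cite{XiangXiao}. Stability under lower and upper dwell time bounds is characterized in \cite{ProtasovKamalov,DellaRossa}. These results do not say which plants admit a suitable family. The second group concerns plants that violate Brockett's condition \cite{Brockett} and so have no continuous static stabilizer. Coron \cite{Coron92} proved that bracket generating systems without drift are globally stabilizable by smooth periodic feedback; see also \cite{Pomet}, and \cite{GHZ} for recent results on rates. Drift is treated by periodic feedback in \cite{Coron95}, locally, and in \cite{GZ}, under boundedness assumptions. Practical stabilization on Lie groups in the presence of drift is obtained by dynamic feedback in \cite{MorinSamson}. State-dependent switching logic is used in \cite{HespanhaMorse}, and discontinuous feedback gives input-to-state stability (ISS) with respect to actuator errors in \cite{MRS}. Each of these controllers relies on a clock, on states of its own, or on switching decided from the plant state.

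We show that, for a large class of plants, an externally timed switching signal can replace all three. We assume that there are at least three input vector fields, and that they are independent and bracket generating. The drift may have finite escape times, and the unknown input may act in unactuated directions. The dwell times may be long and highly uncertain. We obtain a global ISS estimate with any prescribed gain, up to any prescribed positive offset. The offset can be removed by laws that are singular at the origin.

The difficulty is the drift. A static law must in general leave some states where the inputs stall. There the drift acts for a whole dwell time, while a switch yields only a small improvement. We overcome this by a static feedback that keeps the state nearly still for a prescribed time. It uses one actuated direction to count how often the state has been pushed, and the other directions to correct each push.

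Several ingredients have precedents. Damping along generic nonsingular trajectories comes from \cite{Coron92,Pomet,Sontag95}. Altering a flow in small boxes, with a second half that undoes the first, is the idea of Wilson's plugs \cite{Wilson}, and we arrange disjoint cross-sections as in \cite{BowenWalters}. Generating diffeomorphisms from rescaled input fields follows \cite{AgrachevCaponigro}. We know of no earlier version of the holding mechanism, or of the resulting theorem for arbitrary drift.

Section \ref{s:prob} states the problem and Section \ref{s:prelims} collects preliminaries. Section \ref{s:main} contains our results, Section \ref{s:ex} an example, and Section \ref{s:concln} open questions. The proofs are gathered in Section \ref{s:proofs}.

We write \(\norm{\cdot}\) for the Euclidean norm, \(\abs{\cdot}\) for the maximum norm, and \(\norm{\cdot}_I\) for the essential supremum on an interval \(I\). Smooth means \(C^\infty\). We put \(\Omega=\R^d\setminus\{0\}\). The derivative of a function \(\psi\) along a vector field \(A\) is \(A\psi\).

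\section{Problem statement}
\label{s:prob}
We consider the plant
\begin{equation}
\label{e:plant}
\dot x=f(x,v)+G(x)u,\qquad G=(g_1,\ldots,g_m),
\end{equation}
with state \(x\in\R^d\), control \(u\in\R^m\), and an unknown, measurable, locally essentially bounded input \(v\). The map \(f\) is locally Lipschitz and the \(g_i\) are smooth. Let \(\P=\{1,\ldots,N\}\), \(N\geq2\). Feedback laws \(\kappa_p\), \(p\in\P\), and a right-continuous piecewise constant signal \(\sigma:[0,+\infty[\,\to\P\) generate the switched system
\begin{equation}
\label{e:swsys}
\dot x(t)=f(x(t),v(t))+G(x(t))\kappa_{\sigma(t)}(x(t)),\qquad x(0)=x_0.
\end{equation}

The restrictions are those of \cite{Kundu}. We are given a set \(E(\P)\) of pairs \((p,q)\) with \(p\neq q\), and numbers \(0<\delta_p\leq\Delta_p<+\infty\). We put \(\delta=\min_p\delta_p\) and \(\Delta=\max_p\Delta_p\).

\begin{defn}
A signal \(\sigma\) with switching instants \(0=\tau_0<\tau_1<\cdots\) is \emph{admissible} if \((\sigma(\tau_i),\sigma(\tau_{i+1}))\in E(\P)\) and \(\delta_{\sigma(\tau_i)}\leq\tau_{i+1}-\tau_i\leq\Delta_{\sigma(\tau_i)}\) for all \(i\). The set of admissible signals is \(\SR\).
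\end{defn}

\begin{defn}[cf.\ \cite{JTP}]
The system \eqref{e:swsys} is \emph{uniformly input-to-state practically stable} with \emph{gain} \(\g\in\Kinfty\) and \emph{offset} \(b\geq0\) if there is \(\beta\in\KL\) such that
\begin{equation}
\label{e:iss}
\norm{x(t)}\leq\max\bigl\{\beta(\norm{x_0},t),\ \g(\norm{v}_{[0,t]}),\ b\bigr\}
\end{equation}
for all \(\sigma\in\SR\), \(x_0\), \(v\) and \(t\geq0\).
\end{defn}

For \(b=0\) this is ISS, which implies IOSS for any output maps.

\begin{prob}
\label{prob:main}
Given the plant, the restrictions, \(\gamma\) and \(b\), find \(\kappa_1,\ldots,\kappa_N\) such that \eqref{e:iss} holds.
\end{prob}

\section{Preliminaries}
\label{s:prelims}
\subsection{Input vector fields}
\begin{assump}
\label{a:rank}
We have \(m\geq3\), and \(g_1(x),\ldots,g_m(x)\) are linearly independent for every \(x\).
\end{assump}
\begin{assump}
\label{a:lie}
The fields \(g_i\) are \emph{bracket generating}: together with their iterated Lie brackets, they span \(\R^d\) at every point.
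\end{assump}

A vector field is \emph{horizontal} if it equals \(G(x)k(x)\) with \(k\) smooth. Thus horizontal fields correspond to smooth static feedback laws.

For a vector field \(A\) on an open subset of \(\R^n\) and \(\xi\in\R^n\), we define the function \(h_A(x,\xi)=\ip{\xi}{A(x)}\) and the vector field \(\hat A(x,\xi)=(A(x),-DA(x)^\top\xi)\). The flow of \(\hat A\) transports covectors along the flow of \(A\), and
\begin{equation}
\label{e:lift}
\hat A\,h_B=h_{[A,B]}.
\end{equation}

\subsection{Perturbed solutions}
Let \(M,\eps:\Omega\to\,]0,+\infty[\) be continuous.
\begin{defn}
An \emph{\(M\)-solution} of a vector field \(F\) is an absolutely continuous curve \(x:[0,T]\to\Omega\) with \(\norm{\dot x-F(x)}\leq M(x)\) almost everywhere. A point \(x\) is \emph{\(\eps\)-close} to \(z\in\Omega\) if \(\norm{x-z}\leq\eps(z)\).
\end{defn}

\subsection{Flow boxes}
\begin{defn}
A \emph{flow box} of a vector field \(Y\) is a set \(Q\subset\Omega\) with coordinates \((s,y)\in[-\ell,\ell]\times\overline O\) in which \(Y=\partial_s\). Here \(O\) is an open ball of \(\R^{d-1}\), and the coordinates extend smoothly to a neighbourhood of \(Q\). The faces \(s=-\ell\) and \(s=\ell\) are the \emph{front} and the \emph{back}. A curve \emph{crosses} \(Q\) if it goes from the front to the back inside \(Q\).
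\end{defn}

\section{Main results}
\label{s:main}
Our answer to Problem \ref{prob:main} is the following.

\begin{theorem}
\label{t:main}
Suppose that Assumptions \ref{a:rank} and \ref{a:lie} hold. Let the drift \(f\), the restrictions \(E(\P)\), \(\delta_p\), \(\Delta_p\), and the gain \(\g\in\Kinfty\) be arbitrary.
\begin{enumerate}[label=\textup{\alph*)},leftmargin=*]
\item For every \(b>0\) there are smooth laws \(\kappa_p:\R^d\to\R^m\) such that all solutions of \eqref{e:swsys} with \(\sigma\in\SR\) exist for all \(t\geq0\), and \eqref{e:swsys} is uniformly input-to-state practically stable with gain \(\gamma\) and offset \(b\).
\item There are smooth laws \(\kappa_p:\Omega\to\R^m\), possibly unbounded near the origin, for which \eqref{e:iss} holds with \(b=0\). Here the estimate covers every continuous curve that solves \eqref{e:swsys} on the set of times where it is nonzero.
\end{enumerate}
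\end{theorem}

The laws depend on \(f\) only through an upper bound on \(\norm{f(x,v)}\), and on the restrictions only through \(N\), \(\delta\) and \(\Delta\). Two subsystems suffice, and neither \(\Delta\) nor \(\Delta/\delta\) has to be small.

\begin{remark}
The conditions of \cite{Kundu} weigh decay on stable subsystems against growth on unstable subsystems and at switches. Our mechanism is the reverse. Growth during a dwell time is made negligible, and decay is forced by the switches.
\end{remark}

\begin{remark}
\label{r:two}
A plant with two independent bracket generating inputs satisfies our assumptions once one controller state \(\dot x_{d+1}=u_3\) is added. We do not settle the purely static problem for \(m=2\).
\end{remark}

The next result explains how a static law can resist the drift. It says that the state can be made to follow a given horizontal flow and to stop on a given closed set.

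\begin{proposition}
\label{p:stop}
Suppose that Assumptions \ref{a:rank} and \ref{a:lie} hold. Let \(Y\) be a nowhere vanishing horizontal field on \(\Omega\) with \(\norm{Y(x)}\leq\norm{x}\), and let \(\varphi_r\) be its flow. Let \(C\) be closed in \(\Omega\), let \(\eps,M:\Omega\to\,]0,+\infty[\) be continuous, and let \(0<\delta\leq\Delta<+\infty\). Then there is a horizontal field \(F\) on \(\Omega\) with the following property. For every \(M\)-solution \(x:[0,T]\to\Omega\) of \(F\) with \(T\leq\Delta\), there are \(z\in\Omega\), \(r_0\in[0,1]\) and \(t_1\in[0,T]\) such that:
\begin{enumerate}[label=\textup{P\arabic*)},leftmargin=*]
\item \(\varphi_r(z)\notin C\) for \(0\leq r<r_0\).
\item \(x(0)\) is \(\eps\)-close to \(z\), and \(x(t_1)\) is \(\eps\)-close to \(\varphi_{r_0}(z)\).
\item If \(r_0<1\), then \(t_1=T\). If in addition \(T\geq\delta\), then some \(x(t)\) is \(\eps\)-close to a point of \(C\).
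\end{enumerate}
\end{proposition}

For \(C=\Omega\) we get \(r_0=0\). A single static law then keeps every trajectory almost at its initial point for the time \(\Delta\), whatever the direction of the drift. This is consistent with Brockett's obstruction because the effect is limited in time.

\section{Illustrative example}
\label{s:ex}
Consider the plant
\[
\dot x_i=u_i\quad(i=1,2,3),\qquad \dot x_4=x_1^2+x_2^2+x_4^2+v+x_1^3u_2+x_2^3u_3.
\]
The input fields are independent and \([g_1,[g_1,[g_1,g_2]]]=6\,\partial_4\), so Theorem \ref{t:main} applies. The drift has finite escape times and \(v\) acts in an unactuated direction. We make three observations.

\begin{itemize}[label=\(\circ\),leftmargin=*]
\item \emph{No subsystem can be stable.} Suppose that a single locally Lipschitz law gave \eqref{e:iss} for some \(\beta,\g,b\). For \(v\equiv1\), all solutions would eventually stay in one bounded set. Such a semiflow on \(\R^4\) has an equilibrium \cite[Section 3.4]{Hale}. But an equilibrium requires \(u=0\), and then \(\dot x_4\geq1\). Hence the signals in Theorem \ref{t:main}a) activate only subsystems that are not even practically ISS.
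\item \emph{Both dwell time bounds are needed.} Take two subsystems, and drop either the lower bounds or the upper bounds. Admissible signals then approximate a constant signal in measure on bounded intervals. By continuous dependence, \eqref{e:iss} would pass to a single subsystem, which is impossible for locally Lipschitz laws.
\item \emph{Zero offset requires unbounded laws.} Suppose that \(\norm{\kappa_p}\leq L\) for all \(p\) on a ball about the origin of radius at most \(1/L\). For \(v\equiv0\) we have \(\dot x_4\geq x_4^2\) in this ball. So the solution from \((0,0,0,c)\) leaves the ball for every small \(c>0\), and \eqref{e:iss} fails with \(b=0\).
\end{itemize}

\section{Concluding remarks}
\label{s:concln}
We showed that, with three or more independent bracket generating inputs, static laws achieve input-to-state practical stability under all admissible signals, for any drift and any positive, finite dwell time bounds. This is an existence result. It uses generic choices and very large controls, and it does not prescribe the decay rate \(\beta\). It solves the design problem for this class of plants, and it is not a stability test for a given family of unstable subsystems. Prescribed decay rates and the case in Remark \ref{r:two} remain open.

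\section{Proofs of our results}
\label{s:proofs}
We first deduce Theorem \ref{t:main} from Proposition \ref{p:stop}, and then prove the proposition. We start with a form of Thom's transversality theorem. Here \(J^k\) is the space of \(k\)-jets, and \(C^\infty\) carries the strong Whitney topology, in which it is a Baire space \cite[Chapter 2]{Hirsch}.

\begin{lemma}
\label{l:jet}
Let \(O\subset\R^n\) be open, and let \(\Sigma\) be a countable union of submanifolds of \(J^k(O,\R^l)\times\R^n\) of codimension greater than \(2n\). Then the maps \(u\) with \((j^ku(y),\xi)\notin\Sigma\) for all \((y,\xi)\) are dense in \(C^\infty(O,\R^l)\).
\end{lemma}
\begin{proof}
Write \(\Sigma\) as a countable union of compact sets \(\Sigma'\), each inside one submanifold. Avoiding \(\Sigma'\) is an open condition, so it suffices to show that it is dense. Let \(\chi\in C_c^\infty(O)\) equal \(1\) on an open set \(O'\) that contains the projection of \(\Sigma'\). Let \(P\) range over the polynomial maps of degree at most \(k\). The map \((P,y,\xi)\mapsto(j^k(u+\chi P)(y),\xi)\), \(y\in O'\), is a diffeomorphism onto \(J^k(O',\R^l)\times\R^n\). The preimage of the submanifold has smaller dimension than the space of all \(P\), so its projection to that space is null. Hence \(u+\chi P\) avoids \(\Sigma'\) for arbitrarily small \(P\).
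\end{proof}

The next three lemmas concern only the input fields. Let \(V(x)=\norm{x}^2\).

\begin{lemma}
\label{l:X}
There is a horizontal field \(X\) on \(\Omega\), everywhere independent of \(g_2\), such that:
\begin{enumerate}[label=\textup{\roman*)},leftmargin=*]
\item \(XV\) has at most countably many zeros along each orbit of \(X\).
\item If \(W\) is smooth, and \(G^\top\nabla W\) and \(\nabla(XW)\) vanish on a nontrivial arc of an orbit of \(X\), then \(\nabla W\) vanishes on that arc.
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(\F\) be the smallest family of functions of \((x,\xi)\) that contains \(V\) and all \(h_{g_j}\) and is closed under all \(\hat g_i\). It is countable. For \(u\in C^\infty(\Omega,\R^m)\) put \(X=Gu\) and \(H=\sum_iu_i\hat g_i\). For \(\psi\in\F\) put \(\omega=(\hat g_1\psi,\ldots,\hat g_m\psi)\). Then
\[
H^{k+1}\psi=\ip{D^ku(X,\ldots,X)}{\omega}+\text{terms with derivatives of \(u\) of order less than \(k\)}.
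\]
Where \(u\neq0\) and \(\omega\neq0\), the equations \(H^{k+1}\psi=0\), \(0\leq k\leq2d\), are therefore triangular in the jet of \(u\), and define a submanifold of codimension \(2d+1\). By Lemma \ref{l:jet} we can choose \(u\), with \(\norm{u-(1,0,\ldots,0)}<1/2\), so that for each \(\psi\in\F\) the functions \(\hat g_i\psi\) vanish wherever all \(H^k\psi\), \(k\geq1\), vanish. Since \(u_1\neq0\), \(X\) is independent of \(g_2\).

Consider an integral curve of \(H\) and a nonempty set \(I\) of times without isolated points. A smooth function of time that vanishes on \(I\) has all its derivatives zero on \(I\). So if \(H\psi=0\) on \(I\), then \(\hat g_i\psi=0\) and \(H\hat g_i\psi=0\) on \(I\). By induction, all iterated derivatives of \(\psi\) along the \(\hat g_i\) vanish on \(I\).

For \(\psi=V\), Assumption \ref{a:lie} would then give \(\nabla V=0\), which is false in \(\Omega\). So the closed set of zeros of \(XV\) along an orbit contains no such \(I\), and is countable. This proves i).

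For ii), use the identity
\[
\nabla(XW)=D^2W\,X+\sum_iu_i\,Dg_i^\top\nabla W+\sum_i(g_iW)\nabla u_i.
\]
It shows that \((x,\nabla W(x))\) is an integral curve of \(H\) along the arc. All \(h_{g_j}\) vanish on this curve, and hence so do their iterated derivatives. Now \eqref{e:lift} and Assumption \ref{a:lie} give \(\nabla W=0\).
\end{proof}

\begin{lemma}
\label{l:W}
There is a smooth function \(W\) on \(\Omega\), without critical points and with \(V/2\leq W\leq2V\), such that each point has a neighbourhood on which \(XW\geq0\) throughout or \(XW\leq0\) throughout.
\end{lemma}
\begin{proof}
Put \(\zeta=XV\). By Lemma \ref{l:X}i), the set \(\{\zeta=0\}\) is covered by the interiors of a locally finite family of flow boxes \(Q_i\) of \(X\), each containing a closed slab \(S_i=I_i\times\overline O_i\) on which \(\zeta\neq0\). The set \(S=\bigcup_iS_i\) is closed in \(\Omega\). Choose smooth \(\chi_i\geq0\), supported in the interior of \(Q_i\), with \(\sum_i\chi_i\leq1\) and with equality near \(\{\zeta=0\}\). Choose smooth \(\vartheta_i(s)\) of integral \(1\), supported in the interior of \(I_i\). Let \(\chi:\R\to[0,1]\) be smooth, supported in \([-1,1]\), and equal to \(1\) near \(0\). For \(\eps_i>0\) define
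\[
e_i=\chi_i\,\zeta\,\chi(\zeta/\eps_i),\qquad \bar e_i(y)=\int e_i(s,y)\,ds,\qquad k_i(s,y)=\int_{-\ell_i}^s(e_i-\vartheta_i\bar e_i)\,ds'.
\]
Then \(k_i\) is supported in the interior of \(Q_i\).

We have \(\abs{e_i}\leq\eps_i\). The gradient of \(e_i\) is bounded independently of small \(\eps_i\) and vanishes where \(\abs{\zeta}>\eps_i\). The measure of \(\{s:\abs{\zeta(s,y)}\leq\eps_i\}\) is upper semicontinuous in \(y\) and decreases to \(0\) with \(\eps_i\). By Dini's theorem it does so uniformly. Hence \(\bar e_i\to0\) and \(k_i\to0\) in \(C^1\) as \(\eps_i\to0\).

Put \(W=V-\sum_ik_i\). If each \(\eps_i\) is small enough, then \(V/2\leq W\leq2V\) and \(\nabla W\neq0\). Moreover
\[
XW=\zeta\Bigl(1-\sum_i\chi_i\,\chi(\zeta/\eps_i)\Bigr)+\sum_i\vartheta_i\bar e_i .
\]
We also require \(\eps_i<\abs{\zeta}\) on \(S\cap Q_i\), and \(\sum_i\abs{\vartheta_i\bar e_i}<\abs{\zeta}\) on \(S\). The last sum vanishes off \(S\). So \(\zeta\cdot XW\geq0\) everywhere, and \(XW=0\) near each zero of \(\zeta\). The claim follows.
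\end{proof}

\begin{lemma}
\label{l:Y}
There exist a smooth function \(a\) on \(\Omega\), numbers \(\theta>0\) and \(c_p\) with \(\abs{c_p-c_q}\geq10\theta\) for \(p\neq q\), nowhere vanishing horizontal fields \(Y_p\) with \(\norm{Y_p(x)}\leq\norm{x}\) and flows \(\varphi^p_r\), and an increasing homeomorphism \(\Psi:\,]0,+\infty[\,\to\R\) with \(\Psi(2c)\geq\Psi(c)+6\), such that the following holds for \(U=\Psi\circ W\) and \(C_p=\{\abs{a-c_p}\leq\theta\}\). If \(r_0\in[0,1]\) and \(\varphi^p_r(z)\notin C_p\) for \(0\leq r<r_0\), then \(z'=\varphi^p_{r_0}(z)\) satisfies \(U(z')\leq U(z)\). If also \(r_0=1\) or \(\abs{a(z')-a(z)}\geq\theta\), then \(U(z')\leq U(z)-20\).
\end{lemma}
\begin{proof}
By Lemma \ref{l:W}, the closures in \(\Omega\) of \(\{XW>0\}\) and \(\{XW<0\}\) are disjoint. Let \(a\) be smooth, equal to \(1\) on the first and to \(-1\) on the second. Choose distinct \(c_p\in\,]-1,1[\), and then \(\theta\). We have \((c_p-a)XW\leq0\). Let \(\chi\) be smooth and supported in \(]-\theta,\theta[\), with \(\chi(0)=1\). Put
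\[
Y_p=\nu_1\bigl((c_p-a)X+\chi(a-c_p)\,g_2-\nu_2\,GG^\top\nabla W\bigr).
\]
The sum of the first two terms in the bracket never vanishes. We take the smooth function \(\nu_2>0\) so small that the bracket never vanishes, and then \(\nu_1>0\) so small that \(\norm{Y_p(x)}\leq\norm{x}\).

On \(\{\abs{a-c_p}\geq\theta\}\) we have \(Y_pW\leq-\nu_1\nu_2\norm{G^\top\nabla W}^2\). Suppose that \(W\) is constant on a nontrivial arc of \(Y_p\) in this set. Then \(G^\top\nabla W=0\) on the arc, so it is an arc of \(X\) on which \(XW=0\). By Lemma \ref{l:W}, \(XW\) has a local extremum at each of its points, so \(\nabla(XW)=0\) there. Lemma \ref{l:X}ii) gives \(\nabla W=0\), a contradiction. Thus \(W\) strictly decreases along all such arcs.

For \(j\in\Z\), consider the triples \((p,z,r_0)\) with \(2^j\leq W(z)\leq2^{j+1}\), whose arc lies in \(\{\abs{a-c_p}\geq\theta\}\), and for which \(r_0=1\) or \(\abs{a(z')-a(z)}\geq\theta\). They form a compact set on which \(r_0>0\). So \(W(z)-W(z')\geq\eta_j\) on this set, for some \(\eta_j\in\,]0,2^{j-1}]\). Take any \(C^1\) function \(\Psi\) with \(\Psi'\geq20/\eta_j\) on \([2^{j-1},2^{j+1}]\) for all \(j\). This gives the decrease by \(20\). It also gives \(\Psi'(c)\geq20/c\), which implies the other properties of \(\Psi\).
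\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Choose \(M\) such that \(\norm{f(x,v)}\leq M(x)\) whenever \(\gamma(\norm{v})\leq3\norm{x}\). Choose \(\eps\) such that, if \(x\) is \(\eps\)-close to \(z\), then \(x\in\Omega\), \(\abs{U(x)-U(z)}\leq1\) and \(\abs{a(x)-a(z)}\leq\theta\). Proposition \ref{p:stop}, applied to \(Y_p\) and \(C_p\), gives fields \(F_p=G\kappa_p\) on \(\Omega\). Every \(M\)-solution \(x:[0,T]\to\Omega\) of \(F_p\) with \(T\leq\Delta\) has three properties.

\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item \emph{\(U(x(T))\leq U(x(0))+2\).}

If \(r_0<1\), this follows from P1)--P3) and Lemma \ref{l:Y}. If \(r_0=1\), then \(U(x(t_1))\leq U(x(0))-18\), and we repeat the argument on \([t_1,T]\). This can happen only finitely often, because \(U\) is bounded on the curve.

\item \emph{If \(r_0=1\) or \(\abs{a(x(T))-a(x(0))}\geq3\theta\), then \(U(x(T))\leq U(x(0))-16\).}

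If \(r_0=1\), apply (A) on \([t_1,T]\). Otherwise \(t_1=T\) and \(\abs{a(z')-a(z)}\geq\theta\), and Lemma \ref{l:Y} applies.

\item \emph{If \(T\geq\delta\), then either \(U(x(T))\leq U(x(0))-14\), or \(\abs{a-c_p}<5\theta\) at both \(x(0)\) and \(x(T)\).}

By (B) we may assume \(r_0<1\). Then P3) gives \(t_*\) with \(\abs{a(x(t_*))-c_p}\leq2\theta\). If the second alternative fails, apply (B) on one of \([0,t_*]\), \([t_*,T]\) and (A) on the other.
\end{enumerate}

Now let \(\sigma\in\SR\), and let \(x\) solve \eqref{e:swsys} on an interval \([t_0,t]\) on which \(x\neq0\) and \(\gamma(\norm{v})\leq3\norm{x}\) almost everywhere. Two consecutive dwell intervals share an endpoint and belong to different subsystems. Since \(\abs{c_p-c_q}\geq10\theta\), the second alternative of (C) cannot hold for both. So \(U\) falls by at least \(12\) over any two consecutive complete dwell intervals.

The interval \([t_0,t]\) contains at least \((t-t_0)/\Delta-2\) complete dwell intervals. Group them in pairs, and apply (A) to the at most three pieces that remain. This gives
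\begin{equation}
\label{e:U}
U(x(t))\leq U(x(t_0))+\min\bigl\{6,\ 24-6(t-t_0)/\Delta\bigr\}.
\end{equation}
The first bound gives \(W(x(t))\leq2W(x(t_0))\), hence \(\norm{x(t)}\leq3\norm{x(t_0)}\). The second gives \(\norm{x(t)}\leq\beta(\norm{x(t_0)},t-t_0)\), where
\[
\beta(c,t)=\Bigl(2\,\Psi^{-1}\bigl(\Psi(2c^2)+24-6t/\Delta\bigr)\Bigr)^{1/2},\qquad\beta(0,t)=0,
\]
is of class \(\KL\).

If \(b>0\), multiply each \(\kappa_p\) by a smooth function that vanishes near the origin and equals \(1\) for \(\norm{x}\geq b/3\). If \(b=0\), keep \(\kappa_p\). Fix a solution and a time \(t\), and put \(\varrho=\frac13\max\{\g(\norm{v}_{[0,t]}),b\}\). The estimate \eqref{e:U} holds on every subinterval of \([0,t]\) on which \(\norm{x}>\varrho\). There are three cases. If \(\norm{x}>\varrho\) on \([0,t]\), then \(\norm{x(t)}\leq\beta(\norm{x_0},t)\). If \(\norm{x(t)}\leq\varrho\), there is nothing to prove. Otherwise let \(t_0\) decrease to the last time at which \(\norm{x}=\varrho\), and obtain \(\norm{x(t)}\leq3\varrho\). This proves \eqref{e:iss}, which also excludes finite escape times.
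\end{proof}

We turn to Proposition \ref{p:stop}. Let \(Q\) be a flow box of \(Y\), and put \(n=d-1\). Since \(Q\) is contractible, \(Y=\partial_s\) extends to a basis \(\partial_s,B_1,\ldots,B_{m-1}\) of the horizontal fields on \(Q\). Subtracting multiples of \(\partial_s\), we may assume that the \(B_j(s,y)\) have no \(\partial_s\) component. The next lemma is the only place where \(m\geq3\) is needed.

\begin{lemma}
\label{l:section}
There is a smooth \(\alpha:O\to\,]-\ell/2,\ell/2[\) with the following property. Let \(Z_j(y)=B_j(\alpha(y),y)\), and let \(\HH\) be the group generated by the time-one maps of the fields \(\chi Z_j\), \(\chi\in C_c^\infty(O)\). Then the time-one map of every smooth compactly supported vector field on \(O\) is a uniform limit of elements of \(\HH\).
\end{lemma}
\begin{proof}
Write \(h_j=h_{B_j}\), and form \(\hat B_j\) with \(s\) as a parameter. Let \(\F\) be the smallest family of functions of \((s,y,\xi)\) that contains all \(h_j\) and is closed under \(\partial_s\) and all \(\hat B_j\). For \(\psi\in\F\) put \(\psi^\alpha(y,\xi)=\psi(\alpha(y),y,\xi)\). The chain rule gives
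\begin{equation}
\label{e:omega}
\hat Z_j\psi^\alpha=\hat B_j\psi+\ip{\nabla\alpha}{\omega_j(\psi)},\qquad \omega_j(\psi)=(\partial_s\psi)B_j-(\partial_sh_j)\nabla_\xi\psi,
\end{equation}
with the right-hand sides evaluated at \(s=\alpha(y)\). Hence \(\hat Z_j^k\psi^\alpha\) equals \(D^k\alpha(B_j,\ldots,B_j,\omega_j(\psi))\) plus terms with lower derivatives of \(\alpha\). Where \(\omega_j(\psi)\neq0\), this leading term is a nonzero linear form in \(D^k\alpha\). There the equations \(\hat Z_j^k\psi^\alpha=0\), \(1\leq k\leq2n+1\), define a submanifold of codimension \(2n+1\). By Lemma \ref{l:jet} we can choose \(\alpha\) so that, for all \(\psi\) and \(j\), these equations hold only at points where \(\omega_j(\psi)=0\).

Let \(T_y\) be the span of the vectors \((\Phi_*Z_j)(y)\), \(\Phi\in\HH\), and let \(\Lambda=\{(y,\xi):\xi\perp T_y\}\). The set \(\Lambda\) is invariant under the action of \(\HH\) on covectors, so it is locally invariant under each \(\hat Z_j\). Consequently, if \(\psi^\alpha=0\) on \(\Lambda\), then \(\omega_j(\psi)=0\) on \(\Lambda\), and \(\hat B_j\psi=0\) on \(\Lambda\) by \eqref{e:omega}.

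Each \(h_k^\alpha\) vanishes on \(\Lambda\). Since \(m-1\geq2\), for each \(j\) we can take \(k\neq j\). Then
\[
0=\omega_j(h_k)=(\partial_sh_k)B_j-(\partial_sh_j)B_k\quad\text{on }\Lambda,
\]
so \(\partial_sh_j=0\) on \(\Lambda\) by independence. Therefore \(\omega_j(\psi)=0\) on \(\Lambda\) implies \(\partial_s\psi=0\) on \(\Lambda\). By induction, \(\psi^\alpha=0\) on \(\Lambda\) for every \(\psi\in\F\). By \eqref{e:lift}, \(\xi\) then annihilates the \(B_j\) and all iterated brackets of \(\partial_s\) and the \(B_j\). Assumption \ref{a:lie} gives \(\xi=0\). Thus \(T_y=\R^n\) for all \(y\).

By a partition of unity, every compactly supported field on \(O\) is now a finite sum of fields \(\chi\,\Phi_*Z_j=\Phi_*((\chi\circ\Phi)Z_j)\). The flow of each summand lies in \(\HH\). The Lie--Trotter product formula completes the proof.
\end{proof}

The following lemma provides the holding mechanism. Curves that enter through \(K\) are detained, and curves that get through leave almost where \(Y\) would have taken them.

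\begin{lemma}
\label{l:cell}
Let \(K\subset O\) be compact, and let \(M_0,\Delta,\eps_0>0\). There are \(\lambda_0>0\) and a horizontal field \(\tilde Y\), equal to \(Y\) outside a compact subset of the interior of \(Q\), with the following property. Suppose that a solution of
\[
\dot x=\lambda(t)\tilde Y(x)+w(t),\qquad\lambda\geq\lambda_0\text{ continuous},\quad\norm{w}\leq M_0,
\]
crosses \(Q\) from \((-\ell,y^-)\) to \((\ell,y^+)\) in time at most \(\Delta\). Then \(y^-\notin K\) and \(\abs{y^+-y^-}\leq4\eps_0\).
\end{lemma}
\begin{proof}
Let \(K_k\) be the closed \(k\eps_0\)-neighbourhood of \(K\) in the maximum norm. Reducing \(\eps_0\), we assume that \(K_5\subset O\). Let \(M_1>0\) bound the \(y\)-component of \(w\) in the coordinates of \(Q\). Take \(\alpha\) and \(\HH\) from Lemma \ref{l:section}.

\emph{Step 1: a correcting map.} We claim that there are \(\Phi\in\HH\) and \(\eta>0\) such that:
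\begin{itemize}
\item[(\(*\))] Every sequence with \(y_0\in K_4\) and \(\abs{y_{k+1}-\Phi(y_k)}\leq\eta\) stays within \(\eps_0\) of \(y_0\). The same holds for \(\Phi^{-1}\).
\end{itemize}
Take a compactly supported field on \(O\) whose \(i\)th component on \(K_5\) is \(\sin(4\pi y^i/\eps_0)\), where \(y^i\) is the \(i\)th coordinate. Consider the cubes whose sides have the form \(\frac{\eps_0}2[k+\frac14,k+\frac74]\), \(k\in\Z\). Finitely many of them meet \(K_4\). These cover \(K_4\), lie in \(K_5\), and have side less than \(\eps_0\). The field points strictly into each of them, so its time-one map sends each into its interior. The inverse map does the same for the sides \(\frac{\eps_0}2[k+\frac34,k+\frac94]\). A close approximation \(\Phi\in\HH\) has its inverse close to the inverse map. It therefore keeps both properties with a margin \(\eta\), which proves (\(*\)).

\emph{Step 2: patches.} Choose \(\rho\in\,]0,\eps_0/8]\) such that \(\abs{y-y'}\leq7\cdot8^n\rho\) implies \(\abs{\Phi(y)-\Phi(y')}\leq\eta/2\). A \emph{patch} is a closed cube of radius \(3\rho\) whose centre lies in \(\rho\Z^n\) and within \(\rho\) of \(K_2\). Its \emph{core} is the concentric open cube of radius \(2\rho\). Sort the patches into \(8^n\) classes by their centres modulo \(8\rho\Z^n\). Two patches of one class are at least \(2\rho\) apart. Fix an integer \(J>M_1\Delta/\rho\).

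\emph{Step 3: the field.} Use the coordinates \((\tilde s,y)\), where \(\tilde s=s-\alpha(y)\), so that \(Y=\partial_{\tilde s}\). Adding a multiple of \(Y\) to \(B_j\), we obtain a horizontal field \(\tilde B_j\) with no \(\partial_{\tilde s}\) component, which equals \(Z_j\) at \(\tilde s=0\). For a small \(\mu\in\,]0,\ell/2[\), we divide the slab \(0\leq\tilde s\leq\mu\) into equal layers of two kinds.
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item A \emph{move layer} belongs to a field \(\chi Z_j\). In it, \(\tilde Y=Y+\vartheta(\tilde s)\chi(y)\tilde B_j\), where \(\vartheta\geq0\) is smooth, supported inside the layer, and of integral \(1\).
\item A \emph{patch layer} belongs to a class of patches. In it, \(\tilde Y=(1-2\chi_1(\tilde s)\chi_2(y))\,Y\), with \(\chi_1,\chi_2\) smooth. Here \(\chi_1\) is supported inside the layer and equals \(1\) at its middle, while \(\chi_2\) is supported in the patches of the class and equals \(1\) on their cores.
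\end{itemize}
A \emph{sieve} consists of \(8^n\) patch layers, one for each class. A \emph{stage} is a sieve followed by the move layers that correspond to a factorization of \(\Phi\) into generators of \(\HH\). The slab consists of \(J\) stages, followed by move layers for \(\Phi^{-J}\). Outside the slab, \(\tilde Y=Y\). The number of layers does not depend on \(\mu\).

\emph{Step 4: passage through the layers.} We write \(o(1)\) for a quantity that can be made uniformly small by choosing first \(\mu\) small and then \(\lambda_0\) large. Near the boundaries of the layers we have \(\tilde Y=Y\), so for large \(\lambda_0\) the layers are passed in order.

In a move layer, the time change \(dr=\lambda\,dt\) reduces the perturbation to \(w/\lambda\). Without it, \(dy/d\tilde s=\vartheta\chi\tilde B_j\), and \(\chi\tilde B_j\to\chi Z_j\) uniformly as \(\mu\to0\). So the passage applies the time-one map of \(\chi Z_j\) to \(y\), up to \(o(1)\).

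In a patch layer, \(y\) is moved only by \(w\). On any time interval during which \(y\) is outside the patches of the class, \(\tilde s\) increases at a rate of order at least \(\lambda_0\), so \(y\) moves by \(o(1)\). Hence \(y\) meets at most one of these patches, and changes by at most \(7\rho\). If it meets none, it changes by \(o(1)\).

Finally, a curve that enters a sieve with \(y\in K_2\) needs time at least \(\rho/M_1\) to pass it. Indeed, \(y\) is then within \(\rho\) of the centre of a patch. Over the core of this patch, \(\tilde Y=-Y\) at the middle of the corresponding layer, so for large \(\lambda_0\) the curve cannot pass there. Hence \(y\) must move by at least \(\rho\) inside the sieve, where its speed is at most \(M_1\).

\emph{Step 5: conclusion.} Let \(y_k\) be the value of \(y\) after \(k\) stages. Then \(y_0=y^-+o(1)\) and \(y^+=\Phi^{-J}(y_J)+o(1)\). By Step 4 and the choice of \(\rho\), we have \(\abs{y_{k+1}-\Phi(y_k)}\leq\eta\). All patches lie within \(\eps_0/2\) of \(K_2\), so \(y_{k+1}=\Phi(y_k)+o(1)\) if \(y_k\notin K_3\).

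If \(y^-\in K\), then \(y_0\in K_1\), and (\(*\)) gives \(y_k\in K_2\) for all \(k\). The crossing would take time at least \(J\rho/M_1>\Delta\). Hence \(y^-\notin K\).

If no \(y_k\) lies in \(K_3\), then \(y_J=\Phi^J(y_0)+o(1)\), so \(y^+=y^-+o(1)\). Otherwise let \(k\) be the first index with \(y_k\in K_3\). Then \(y_0=\Phi^{-k}(y_k)+o(1)\), and (\(*\)) gives in turn
\[
\abs{y_0-y_k}\leq\eps_0+o(1),\qquad\abs{y_J-y_k}\leq\eps_0,\qquad\abs{y^+-y_J}\leq\eps_0+o(1).
\]
The last bound uses \(y_J\in K_4\). In both cases \(\abs{y^+-y^-}\leq4\eps_0\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:stop}]
Reducing \(\eps\), we assume that it is \(\frac12\)-Lipschitz. Call a set \emph{small} if its diameter is less than \(\eps/10\) at each of its points. Two points joined by a chain of at most three intersecting small sets are \(\eps\)-close to each other. Since \(\norm{Y(x)}\leq\norm{x}\), the norm changes by a bounded factor along orbit arcs of duration at most \(2\). So the smallness requirements below can be imposed on one compact annulus at a time, and then met by positive continuous functions on \(\Omega\).

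\emph{Step 1: disjoint boxes.} Choose a continuous \(\tau:\Omega\to\,]0,1[\) such that the arcs \(\varphi_{[0,\tau(z)]}(z)\) are small. We construct a locally finite family of pairwise disjoint small flow boxes \(Q_i\), and compact sets \(K^i\subset O_i\), such that:
\begin{itemize}
\item[(\(**\))] For every \(z\in C\), the arc \(\varphi_{]0,\tau(z)[}(z)\) crosses some \(Q_i\) with \(y\) in the interior of \(K^i\). Every \(Q_i\) is crossed by such an arc.
\end{itemize}
For each \(z\in C\), take a tiny closed disc transversal to \(Y\) and centred at \(\varphi_{\tau(z)/2}(z)\). All points near \(z\) reach its inner half at a time between \(\tau/3\) and \(2\tau/3\). Extract a locally finite sequence of discs that serves all of \(C\), and treat its members in order.

A short orbit arc through a point of the current disc meets the finitely many discs already constructed in a finite set. So a smaller disc about this point, shifted by the flow, misses them for all shifts in some open interval of arbitrarily small times. Cover the inner half of the current disc by the open inner halves of finitely many smaller discs, and replace it by these discs, shifted by distinct amounts. The new discs are disjoint from each other and from the earlier ones. Thicken all the resulting discs to sufficiently thin flow boxes, let \(K^i\) be the closed inner halves, and drop unused boxes. This gives (\(**\)).

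\emph{Step 2: approximate orbits.} The crossings in (\(**\)) persist under small perturbations. By Gronwall's inequality and compactness, there is a continuous \(e:\Omega\to\,]0,+\infty[\) such that every \(e\)-solution \(\tilde x:[0,R]\to\Omega\) of \(Y\), with \(z=\tilde x(0)\), has \(s\) strictly increasing in each box and satisfies:
\begin{enumerate}[label=O\arabic*),leftmargin=*]
\item The set \(\{\tilde x(r),\varphi_r(z)\}\) is small for \(r\leq\min\{R,2\}\).
\item If \(z'=\varphi_r(z)\in C\) for some \(r\leq1\), and \(R\geq r+\tau(z')\), then \(\tilde x\) crosses some \(Q_i\) from a front point with \(y\in K^i\).
\end{enumerate}

\emph{Step 3: the field \(F\).} Apply Lemma \ref{l:cell} in each \(Q_i\), with \(K=K^i\) and \(M_0=\max_{Q_i}M\). Take \(\eps_0\) so small that every straight segment from \((-\ell_i,y^-)\) to \((\ell_i,y^+)\) with \(\abs{y^+-y^-}\leq4\eps_0\), parametrized by \(s\), is an \(e\)-solution of \(Y\). We obtain constants \(\lambda_i\) and a horizontal field \(\tilde Y\) on \(\Omega\), which equals \(Y\) outside smaller concentric boxes \(Q_i'\subset Q_i\).

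We enlarge \(\lambda_i\) as follows. In \(Q_i\setminus Q_i'\), the coordinate \(s\) increases at a rate of order at least \(\lambda_i\), while \(y\) has bounded speed. So for large \(\lambda_i\), a solution can reach \(Q_i'\) from outside \(Q_i\) only through the front, and can then leave \(Q_i\) only through the back. Choose a smooth function \(\lambda\) with \(\lambda\geq\lambda_i\) on \(Q_i\), and with \(\lambda\geq M/e\) and \(\lambda>2/\delta\) everywhere. Put \(F=\lambda\tilde Y\).

\emph{Step 4: verification.} Let \(x:[0,T]\to\Omega\) be an \(M\)-solution of \(F\) with \(T\leq\Delta\). A \emph{visit} is a maximal time interval during which \(x\) lies in some \(Q_i\), provided that \(x\) meets \(Q_i'\) in that interval. There are finitely many visits, and each one that contains neither \(0\) nor \(T\) is a crossing.

Delete the visits that contain \(0\) or \(T\). Replace every other visit by the straight segment between its endpoints. Reparametrize the rest of \(x\) by \(dr=\lambda\,dt\). If nothing remains, keep the single point \(x(0)\). By Lemma \ref{l:cell} and the choice of \(\lambda\), the result is an \(e\)-solution \(\tilde x:[0,R]\to\Omega\) of \(Y\). Corresponding points of \(x\) and \(\tilde x\) coincide or lie in a common box. Every crossing of a box by \(\tilde x\) comes from a crossing by \(x\) with the same front point. By Lemma \ref{l:cell}, the conclusion of O2) therefore never holds.

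Put \(z=\tilde x(0)\). Let \(r_C\in[0,+\infty]\) be the first time at which \(\varphi_r(z)\in C\), and let \(r_0=\min\{1,R,r_C\}\). Then P1) holds, and \(x(0)\) is \(\eps\)-close to \(z\).

If \(r_0=1\), let \(t_1\) be a time that corresponds to \(r=1\). Then O1) gives P2).

If \(r_0<1\), let \(t_1=T\). Either \(R=r_0\), or \(r_0=r_C\) and, by O2), \(R<r_C+\tau(\varphi_{r_C}(z))\). In both cases \(R<2\), and the points \(x(T)\), \(\tilde x(R)\), \(\varphi_R(z)\), \(\varphi_{r_0}(z)\) are joined by three small sets. This gives P2). If also \(T\geq\delta\), then there is a visit, since otherwise \(R=\int_0^T\lambda\,dt>2\). By (\(**\)), every point of a box is \(\eps\)-close to a point of \(C\). This proves P3).
\end{proof}

\end{document}
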